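# The Price of Weak Hidden Factors in Functional Hybrid Factor Regression

Claude

*Autonomous unpublished manuscript*

## Summary

The functional hybrid factor regression model of Huang & Zhu (2022) removes hidden heterogeneity from images by taking effects orthogonal to factor loadings, and it comes with root-$n$ bands and tests. We determine how much of this accuracy can be guaranteed when the factors may be weak. We assume Gaussian data on a $d$-dimensional lattice, $\alpha$ bounded derivatives, bounded confounding, loadings that survive centring across features, and a known covariance for the individual functions. Our upper and lower bounds match for all large sample and grid sizes.

On dense grids, with no lower bound on factor strength, the minimax $L_2$ rate is $n^{-1/6}$. In the supremum norm the rate depends on the number of factors. It is $n^{-1/6}+n^{-\alpha/(4\alpha+2d)}$ for one factor and the strictly slower $n^{-\alpha/(6\alpha+3d)}$ for two, while further factors cost nothing more. The separation rate is $n^{-1/4}$ for testing a covariate on all features and $n^{-1/6}$ on a single feature.

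*Some key words:* Hidden factor; Imaging heterogeneity; Minimax rate; Simultaneous confidence band; Weak identification.

## 1. Introduction

Images pooled over sites and study phases carry unrecorded sources of variation that may be correlated with the covariates of interest. Huang & Zhu (2022) represent these sources by hidden factors with smooth loadings, placed alongside smooth subject-specific functions. They obtain a root-$n$ limit theorem, bands of width $n^{-1/2}$, and a test with power against alternatives of size $n^{-\tau/2}$ for every $\tau<1$. Their simulations also show large errors when the number of factors is misjudged. Since a factor may be faint, localized or nearly collinear with another, it matters which guarantees hold uniformly.

Two lines of work bear on this question. The first concerns adjustment for hidden factors with multivariate responses (Sun et al., 2012; Lee et al., 2017; Wang et al., 2017). McKennan & Nicolae (2019) attain oracle accuracy for a range of weak factors, using sparse effects and independent errors. Bing et al. (2022) have the closest target to ours, the component of the effect orthogonal to the loadings. They assume a diagonal error covariance, and their upper bounds depend on how well the loading space is recovered. Zhu (2019) shows that weak factors leave the minimax rate for a panel regression slope unchanged, and Cox (2024) finds weak identification at loadings of order $n^{-1/4}$ in classical factor analysis.

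The second line concerns functional data without hidden factors. The optimal rate for a mean function is $n^{-1/2}$ on dense grids and the interpolation error on sparse ones, both in $L_2$ (Cai & Yuan, 2011) and in the supremum norm (Berger et al., 2024).

This paper shows that the hybrid model behaves differently from both. Under Assumptions 1–4 below, and with the covariance of the individual functions known, we find the minimax $L_2$ rate at every factor strength. For unrestricted strength we also find the rates for uniform estimation and for testing. The sampling error is then replaced in $L_2$ by its cube root, and the interpolation error by its square root. On dense grids, honest bands must be polynomially wider for two factors than for one. These statements concern uniformity, so they do not contradict limit theorems at a fixed parameter value.

## 2. Methods

### 2.1. Model and parameter space

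Let $\mathcal S=[0,1]^d$, with grid $\{1/N,\ldots,1\}^d$ of size $n_v=N^d$. Functions take values in $\mathbb R^J$, where $J\ge2$ is the number of features. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ or operator norm, and $(f\otimes f')h=\langle f',h\rangle f$. For an integer $\alpha\ge1$, $\|f\|_\alpha$ is the largest supremum norm among the derivatives of order at most $\alpha$. Huang & Zhu take $\alpha=2$. The projection $D=I_J-J^{-1}1_J1_J^\top$ centres a function across features.

At each grid point $s_k$ we observe

$$y_i(s_k)=\sum_{t=1}^p x_{it}\beta_t(s_k)+\sum_{l=1}^q z_{il}\gamma_l(s_k)+\eta_i(s_k)+\epsilon_i(s_k),\qquad i=1,\ldots,n.\tag{1}$$

The matrices $X=(x_{it})$ and $Z=(z_{il})$ are fixed, and $Z$ is unobserved. Put $\Gamma\xi=\sum_l\xi_l\gamma_l$ and $\nu=n-p$. Write $Z=XA+UW$, where the $\nu$ columns of $U$ are an orthonormal basis of the orthogonal complement of the column space of $X$. Let $M$ be a fixed constant exceeding a number that depends only on $(d,\alpha)$.

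*Assumption 1.* The eigenvalues of $X^\top X$ are at least $n/M$. The $\eta_i$ are independent copies of a centred Gaussian element $\eta$ of $C^\alpha$, with covariance $\Sigma_\eta$ and $E\|\eta\|_\alpha^2\le M^2$. The scalar errors are centred normal, and independent of each other and of the $\eta_i$. Their variances depend only on feature and grid point, and are at most $M^2$.

*Assumption 2.* We have $\|\beta_t\|_\alpha\le M$ for all $t$, and $\sum_l\|\gamma_l\|_\alpha^2\le M^2$.

*Assumption 3.* The rows of $A$ have norm at most $M$, and the eigenvalues of $W^\top W/\nu$ lie in $[1/2,2]$.

*Assumption 4.* We have $\Gamma^*D\beta_t=0$ for all $t$, and $\|\Gamma\xi\|\le M\|D\Gamma\xi\|$ for all $\xi$.

Assumption 3 fixes the scale of the factors and bounds the confounding. If $Z$ were observed, least squares would estimate each $\beta_t(s_k)$ with variance $O(1/n)$ throughout the class. The first part of Assumption 4 is the identifying condition of Huang & Zhu, with uniform weight. The second excludes loadings that centring nearly annihilates, about which that condition says little.

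For $\bar q\in\{1,2,\ldots,\infty\}$ and $\lambda\in[0,1]$, let $\mathcal F(\bar q,\lambda)$ contain the parameters satisfying Assumptions 1–4 with $q\le\bar q$ and $\|D\Gamma\xi\|^2\ge\lambda|\xi|^2$ for all $\xi$. The strength $\lambda$ may vary with $n$ and $n_v$. Procedures are given $\Sigma_\eta$.

We fix $t$, write $\beta=\beta_t$, and let $a$ be the $t$th row of $A$. Throughout,

$$\delta=n^{-1/2},\qquad \rho=n_v^{-\alpha/d},\qquad \kappa=\delta^{2/3}+\rho,\qquad \omega=\frac{2\alpha}{2\alpha+d}.$$

### 2.2. Estimation procedure

**Step 1: rotation and interpolation.** Split the grid into three sublattices according to the first index modulo 3. On each grid cell, let $\mathcal I_m$ return the polynomial of degree less than $\alpha$ in each coordinate that interpolates on a nearest block of $\alpha^d$ points of sublattice $m$. Taylor's formula and the bounded overlap of the blocks give

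$$\|\mathcal I_mf-f\|_\infty\le C\rho\|f\|_\alpha,\qquad \|\mathcal I_my\|^2\le Cn_v^{-1}\sum_k|y(s_k)|^2.\tag{2}$$

Apply $\mathcal I_1$ to the $t$th least squares coefficient of $y$ on $X$, obtaining an estimator $\hat\theta$ of $\theta=\beta+\Gamma a$. As in Sun et al. (2012), let $R_1,\ldots,R_\nu$ be the rows of $U^\top y$.

**Step 2: covariance of the hidden part.** For $m\ne m'$, define

$$\hat L_{mm'}=\nu^{-1}\sum_i\mathcal I_mR_i\otimes\mathcal I_{m'}R_i-E(\mathcal I_m\eta\otimes\mathcal I_{m'}\eta).\tag{3}$$

Using different sublattices removes the error variances, much as deleting the diagonal does in Yao et al. (2005). Let $\hat L$ be the positive part of $(\hat L_{12}+\hat L_{21})/2$.

**Step 3: truncated adjustment.** Let $\hat P$ project onto the eigenspaces of $\hat C=D\hat LD$ with eigenvalues exceeding $\kappa$. Let $\hat C^-$ invert $\hat C$ on these eigenspaces and vanish on their complement. Set

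$$\hat\beta=\hat\theta-\hat L\hat C^-\hat\theta.\tag{4}$$

This estimator uses neither $q$, $\lambda$ nor $M$. On dense grids the cut-off is of order $n^{-1/3}$, although the eigenvalues are accurate to order $n^{-1/2}$. Some easily detected factors are therefore left unadjusted on purpose.

### 2.3. Other issues in estimation

*Uniform accuracy.* Let $\Pi$ be the $L_2$ projection onto the closure $\mathcal B$ of $\{f:\|f\|_\alpha\le2M^2\}$. When $\bar q\ge2$, we use $\Pi\hat\beta$.

*A single factor.* For $s\in\mathcal S$ and $h\le1$, choose a cube of side $h$ in $\mathcal S$ containing $s$. Let $K_{s,h}$ be the polynomial of total degree less than $\alpha$ on this cube, extended by zero, whose integral against any such polynomial evaluates it at $s$. For $h>1$ put $K_{s,h}=0$. By scaling and Taylor's formula, for all $h>0$,

$$\int|K_{s,h}|\le C_0,\qquad\|K_{s,h}\|\le C_0h^{-d/2},\qquad\Big|\int K_{s,h}f-f(s)\Big|\le C_0h^\alpha\|f\|_\alpha.\tag{5}$$

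Let $\tilde\gamma$ be a leading eigenfunction of $\hat L$, scaled so that $\|\tilde\gamma\|^2$ is its eigenvalue. Put $\hat\gamma=\Pi\tilde\gamma$, $\hat g=\|\hat\gamma\|$ and $\ell=\|\hat\gamma\|_\infty=|\hat\gamma(\hat s)|$. Define

$$h_1=\Big(\frac{\ell}{8C_0M^2}\Big)^{1/\alpha},\qquad h_2=\Big(\frac{4C_0\hat g}{\ell}\Big)^{2/d},\qquad \phi=(K_{\hat s,h_1}-K_{\hat s,h_2})\frac{\hat\gamma(\hat s)}{\ell},$$

$$\tilde a=\frac{\langle\phi,\hat L_{31}D\hat\theta\rangle}{\langle\phi,\hat\gamma\rangle\|D\hat\gamma\|^2},\qquad \check\beta=\Pi\hat\theta-\hat a\hat\gamma.\tag{6}$$

Here $\hat a$ is $\tilde a$ truncated to $[-2M,2M]$, or zero if $D\hat\gamma=0$. The contrast $\phi$ acts as an instrument: it responds to the peak of the loading and, when that peak is narrow, nearly annihilates the smooth $\eta_i$.

*Reference images.* Suppose that $\Sigma_\eta$ is unknown, but $\nu$ further independent images distributed as $\eta+\epsilon$ are available. Their average cross-product can replace the expectation in (3). This subtracts an independent copy of (3) with $\Gamma=0$, to which the same error bounds apply, so all our upper bounds persist.

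### 2.4. Inference procedure

We consider two hypotheses. The first, $H_{\rm all}$, states that $\beta\equiv0$. The second, $H_{\rm one}$, states that the first feature of $\beta$ vanishes identically. Alternatives are measured by the $L_2$ norm of the function tested.

For $H_{\rm one}$ we use the norm of the first feature of $\hat\beta$. For $H_{\rm all}$ we use

$$T=\inf\{\|\hat\theta-\hat L^{1/2}f\|:\|f\|\le2M\}.$$

Each test rejects when its statistic exceeds a large multiple of the corresponding rate in Theorem 3.

## 3. Asymptotic properties

We call $r$ the *minimax rate* if, for every $\vartheta\in(0,1/2)$, there are constants $c,C>0$ such that the following holds for all large $n$ and $n_v$. Some estimator has error at most $Cr$ with probability at least $1-\vartheta$ throughout the class. Every estimator has error at least $cr$ with probability at least $1/2-\vartheta$ somewhere in the class.

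Similarly, $r$ is the *separation rate* if the smallest achievable sum of worst-case type I and type II errors is at most $\vartheta$ at distance $Cr$, and at least $1-\vartheta$ at distance $cr$. Constants depend only on $(\vartheta,M,d,\alpha,J,p)$. No relation between $n$ and $n_v$ is imposed, and $\Sigma_\eta$ is known in all three theorems.

*Asymptotics of estimation.*

**Theorem 1.** *Let $\bar q\ge1$, $\lambda\in[0,1]$ and $\mu=\max(\lambda,\kappa)$. The minimax $L_2$ rate over $\mathcal F(\bar q,\lambda)$ is*

$$r_\lambda=\delta/\mu+\rho/\mu^{1/2},$$

*and $\hat\beta$ attains it. In particular, $r_0\asymp\kappa^{1/2}\asymp n^{-1/6}+n_v^{-\alpha/(2d)}$.*

Thus root-$n$ accuracy is attainable exactly when $\lambda\gtrsim1$ and $n_v\gtrsim n^{d/(2\alpha)}$.

**Theorem 2.** *Let $g_n=n^{-1/4}+(nn_v)^{-1/6}+n_v^{-\alpha/(2d)}$. The minimax rate over $\mathcal F(\bar q,0)$ in the supremum norm is*

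(i) *$r^{(1)}=n^{-1/6}+g_n^{\omega}$ if $\bar q=1$, attained by $\check\beta$;*

(ii) *$r^{(2)}=(n^{-1/6}+n_v^{-\alpha/(2d)})^{\omega}$ if $2\le\bar q\le\infty$, attained by $\Pi\hat\beta$.*

*For $\vartheta<1/3$, there are bands of these orders of width with coverage at least $1-\vartheta$ over the class. Any band with that coverage has, at some parameter value, maximal width at least a constant multiple of the rate with probability at least $1-3\vartheta$.*

On dense grids, $r^{(2)}$ is the cube root of the classical pointwise rate $n^{-\alpha/(2\alpha+d)}$, however finely each image is observed.

*Asymptotics of inference.*

**Theorem 3.** *For every $\bar q\ge1$, the separation rate over $\mathcal F(\bar q,0)$ is $n^{-1/4}+n_v^{-\alpha/d}$ for $H_{\rm all}$ and $n^{-1/6}+n_v^{-\alpha/(2d)}$ for $H_{\rm one}$.*

Hence no uniformly valid test has uniform power at distance $n^{-\tau/2}$ once $\tau>1/2$ for $H_{\rm all}$, or $\tau>1/3$ for $H_{\rm one}$.

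Table 1: *Exponents $c$ of the rates $n^{-c}$ when $\alpha=2$, $\lambda=0$ and $n_v\ge n$*

| | $L_2$ and $H_{\rm one}$ | Bands, one factor | Bands, two or more | $H_{\rm all}$ |
|---|---|---|---|---|
| Curves, $d=1$ | 1/6 | 1/6 | 2/15 | 1/4 |
| Surfaces, $d=2$ | 1/6 | 1/6 | 1/9 | 1/4 |
| Volumes, $d=3$ | 1/6 | 1/7 | 2/21 | 1/4 |

## 4. Least favourable examples

Let $\psi$ be smooth and supported in $(0,1/3)^d$, with $\int\psi^2=1$. Let $e_1,e_2$ be coordinate vectors in $\mathbb R^J$. For $0<g\le1$ and $h^{\alpha+d/2}=g$, put

$$u(s)=\psi(s-\tfrac13 1_d)e_1,\qquad v(s)=\psi(s-\tfrac23 1_d)e_2,\qquad b_g(s)=h^\alpha\psi(s/h)e_1.$$

These functions have disjoint supports. Also $\|b_g\|=g$, $\|b_g\|_\infty\ge g^\omega$ and $\|b_g\|_\alpha\le\|\psi\|_\alpha$.

In all examples $\Sigma_\eta=u\otimes u+v\otimes v$, the errors have unit variance, and the other coefficient functions and other rows of $A$ vanish. A configuration is then a triple $(\beta,\Gamma,a)$. Let $c_0\in(0,1]$ be a small constant.

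*Example 1 (Tilting a loading).* Given $\Gamma_0$ and $\xi$ from Table 2, put $\chi=\Gamma_0^*\Gamma_0\xi$. Compare $(v,\Gamma_0,0)$ with

$$\left(\frac{v-\Gamma_0\xi}{1+\|\Gamma_0\xi\|^2},\ \ \Gamma_0+v\chi^\top,\ \ \frac{\xi}{1+\|\Gamma_0\xi\|^2}\right).\tag{7}$$

The first feature of $\beta$ moves by about $\Gamma_0\xi$, whereas the leading change in the covariance of the data is governed by $\Gamma_0\chi$.

Table 2: *Choices in Example 1*

| Case | $\Gamma_0$ | $g$ | $\xi/c_0$ | $\Gamma_0\xi/c_0$ | $\chi/c_0$ | $\Gamma_0\chi/c_0$ |
|---|---|---|---|---|---|---|
| (a) | $gu$ | $(2\mu)^{1/2}$ | $\delta/g^3$ | $\delta u/g^2$ | $\delta/g$ | $\delta u$ |
| (b) | $b_g$ | $n^{-1/4}$ or $(nn_v)^{-1/6}$ | $1$ | $b_g$ | $g^2$ | $g^2b_g$ |
| (c) | $(gu,\ gu+b_g)$ | $n^{-1/6}$ | $(2,-1)^\top$ | $gu-b_g$ | $(g^2,0)^\top$ | $\delta u$ |

Cases (b) and (c) explain the gap in Theorem 2. With one factor, moving $\beta$ by a spike puts that spike into the change in covariance, where the smooth individual functions cannot conceal it. With two factors, tilting only the smooth loading moves $\beta$ by the spike of the other, and the change in covariance stays smooth.

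*Example 2 (Hiding between grid points).* Let $f_N(s)=\rho\sin^2(\pi Ns^{(1)})v(s)$, where $s^{(1)}$ is the first coordinate. Take either $\gamma=gu$ with $g^2=2\mu$, or $\gamma=b_g$ with $g^2=\rho$. Compare $(v,\gamma,0)$ with

$$\big(v-a_1(\gamma+f_N),\ \gamma+f_N,\ a_1\big),\qquad a_1=\langle f_N,v\rangle/(g^2+\|f_N\|^2).$$

*Example 3 (A spurious effect).* Compare $(0,gu,1)$ with $(gu,gv,0)$, where $g^2=c_0\delta$. Compare also $(0,u,0)$ with $(f_N,u,0)$.

## 5. Discussion

Orthogonality supports uniform root-$n$ inference in this model only together with a lower bound on factor strength. The obstruction persists when the noise distribution and the number of factors are known. The lower bounds that do not involve $n_v$ use no property of the grid, so they also cover random grids.

The upper bounds are more restricted. They need a lattice, Gaussian noise, and either $\Sigma_\eta$ or reference images, and their constants are not calibrated for practice. Sharp discretization terms for random grids, and supremum-norm rates for intermediate $\lambda$, are not determined here.

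## Supplementary material

### S1. Preliminaries

In the upper bounds we rescale the factors so that $W^\top W=\nu I_q$. This leaves $\beta$, $\theta$ and Assumption 4 unchanged, and gives

$$|a|\le2M,\qquad \|\Gamma\xi\|_\alpha\le2M|\xi|,\qquad \|D\Gamma\xi\|^2\ge\lambda|\xi|^2/2.$$

The Hilbert–Schmidt norms of $\Gamma_m=\mathcal I_m\Gamma$ remain bounded, uniformly in $q$. By Gaussianity the $R_i$ are independent of $\hat\theta$. After relabelling, $R_i=\Gamma w_i+\eta_i+\epsilon_i$, where $w_i$ is the $i$th row of $W$ and the noise satisfies Assumption 1.

Put $\bar\Gamma=(\Gamma_1+\Gamma_2)/2$ and $\Delta=\delta+\rho^2$. All $O_p$ statements are uniform over the class.

**Lemma 1.** *We have $\|\bar\Gamma-\Gamma\|\lesssim\rho$, $\|\hat\theta-\theta\|=O_p(\delta+\rho)$ and $\|\hat L-\bar\Gamma\bar\Gamma^*\|=O_p(\Delta)$.*

*Proof.* The first two claims follow from (2) and Assumption 1. The Gaussian elements $e_{im}=\mathcal I_m(\eta_i+\epsilon_i)$ have bounded second, and hence fourth, moments in $L_2$. Moreover,

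$$\hat L_{12}-\Gamma_1\Gamma_2^*=\nu^{-1}\sum_i\{\Gamma_1w_i\otimes e_{i2}+e_{i1}\otimes\Gamma_2w_i+e_{i1}\otimes e_{i2}-E(e_{i1}\otimes e_{i2})\}.$$

The summands are independent and centred, and $\sum_i\|\Gamma_mw_i\|^2=\nu\|\Gamma_m\|_{\rm HS}^2$. The expected squared Hilbert–Schmidt norm is therefore $O(1/n)$. Next,

$$(\Gamma_1\Gamma_2^*+\Gamma_2\Gamma_1^*)/2=\bar\Gamma\bar\Gamma^*-(\Gamma_1-\Gamma_2)(\Gamma_1-\Gamma_2)^*/4,$$

and the last term is $O(\rho^2)$. Taking the positive part at most doubles the operator-norm distance to a positive semidefinite operator. ∎

In §§S2–S4 we work on an event of probability arbitrarily close to one on which the $O_p$ bounds hold with fixed constants.

By the Arzelà–Ascoli theorem, (5) extends to $f\in\mathcal B$ with $2M^2$ in place of $\|f\|_\alpha$. Thus $\|f\|_\infty\lesssim h^{-d/2}\|f\|+h^\alpha$ for $f\in\mathcal B-\mathcal B$ and every $h>0$. Optimizing over $h$ gives the Gagliardo–Nirenberg inequality

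$$\|f\|_\infty\lesssim\|f\|^\omega,\qquad f\in\mathcal B-\mathcal B.\tag{8}$$

### S2. Upper bounds in Theorems 1 and 2(ii)

The balance between truncation and noise below is familiar from spectral regularization under a source condition (Engl et al., 1996). Here the bound on $a$ supplies that condition.

Write $F=D\bar\Gamma$ and $r=r_\lambda$, so that $\|\hat C-FF^*\|\lesssim\Delta$. For large $n$ and $n_v$ we have $\mu\le1$, $\Delta\le\kappa^{3/2}=o(\kappa)$, $\Delta/\mu\le r$ and $\delta+\rho\le r$. We first show that

$$\|\hat C^-\|\lesssim\mu^{-1},\qquad\|(I-\hat P)F\|\lesssim r,\qquad\|\hat C^-F\|\lesssim\mu^{-1/2}.\tag{9}$$

If $\lambda\le16\kappa$, then $\mu\asymp\kappa$ and $r\asymp\kappa^{1/2}$. The first bound is immediate, and

$$\|(I-\hat P)F\|^2\le\|(I-\hat P)\hat C\|+O(\Delta)\lesssim\kappa.$$

Suppose that $\lambda>16\kappa$. Since $\rho=o(\lambda^{1/2})$, we have $F^*F\succeq\lambda I_q/4$. By Weyl's inequality, $\hat C$ has $q$ eigenvalues above $\lambda/8$, and the others are $O(\Delta)$. Exactly the first $q$ are retained, which gives the first bound and $\|(I-\hat P)FF^*\|\lesssim\Delta$. The identity $F=FF^*F(F^*F)^{-1}$ then gives $\|(I-\hat P)F\|\lesssim\Delta\lambda^{-1/2}\le r$.

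In both cases $\|\hat C^-F\|^2\le\|\hat C^-\|+O(\Delta)\|\hat C^-\|^2\lesssim\mu^{-1}$. This proves (9).

We next bound the centred error. As $\Gamma^*D\beta=0$,

$$\hat PD\beta=\hat C^-(\hat C-FF^*)D\beta+\hat C^-F(\bar\Gamma-\Gamma)^*D\beta,$$

whose norm is $O(\Delta/\mu+\rho/\mu^{1/2})=O(r)$. Since $\hat C^-=D\hat C^-D$, we have $D\hat\beta=(I-\hat P)D\hat\theta$. Hence

$$D(\hat\beta-\beta)=(I-\hat P)D(\hat\theta-\theta)-\hat PD\beta+(I-\hat P)D\Gamma a$$

also has norm $O(r)$.

To remove the centring, put $f=\hat C^-\hat\theta$. By (9), $\|f\|\lesssim\mu^{-1}$ and $|\bar\Gamma^*f|=|F^*\hat C^-\hat\theta|\lesssim\mu^{-1/2}$. Therefore

$$\|\hat Lf-\Gamma\bar\Gamma^*f\|\lesssim\Delta/\mu+\rho/\mu^{1/2}\lesssim r.$$

So $\hat\beta-\beta$ is within $O(r)$ of $\Gamma\xi$, where $\xi=a-\bar\Gamma^*f$. The bound on the centred error gives $\|D\Gamma\xi\|\lesssim r$, and Assumption 4 gives $\|\Gamma\xi\|\lesssim r$. Thus $\|\hat\beta-\beta\|\lesssim r$.

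Finally, $\Pi$ is a contraction that fixes $\beta$, so (8) yields $\|\Pi\hat\beta-\beta\|_\infty\lesssim r_0^\omega$. ∎

### S3. Upper bound in Theorem 2(i)

Write $\gamma$ and $\bar\gamma$ for $\Gamma$ and $\bar\Gamma$, with $\gamma=0$ if there is no factor. Put $r=r^{(1)}$. The definition of $g_n$ gives

$$\delta\le g_n^2,\qquad\rho\le g_n^2,\qquad\delta n_v^{-1/2}\le g_n^3.\tag{10}$$

*The pilot estimator.* By Lemma 1 and Weyl's inequality, $\|\tilde\gamma\otimes\tilde\gamma-\bar\gamma\otimes\bar\gamma\|\lesssim\Delta$. This norm is at least $\|\tilde\gamma-\bar\gamma\|\,\|\tilde\gamma+\bar\gamma\|/2$. As $\check\beta$ does not depend on the sign of $\tilde\gamma$, we may assume that $\|\tilde\gamma-\bar\gamma\|\lesssim\Delta^{1/2}$. Since $\gamma,\theta\in\mathcal B$, inequality (8) gives

$$\|\hat\gamma-\gamma\|\lesssim g_n,\qquad\|\hat\gamma-\gamma\|_\infty+\|\Pi\hat\theta-\theta\|_\infty\lesssim g_n^\omega.\tag{11}$$

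Because $\check\beta-\beta=(\Pi\hat\theta-\theta)-a(\hat\gamma-\gamma)-(\hat a-a)\hat\gamma$, it remains to prove $\ell|\hat a-a|\lesssim r$. This is trivial if $\ell\le C_1r$, so assume that $\ell>C_1r$ for a large constant $C_1$.

By (8), $\hat g\gtrsim\ell^{1/\omega}\ge C_1^{1/\omega}g_n$. Assumption 4 and (11) then give $\|D\hat\gamma\|\asymp\hat g\asymp\|\gamma\|$.

*The instrument.* From $\ell^{1/\omega}\lesssim\hat g\le\ell$ we get $h_1\asymp\ell^{1/\alpha}\lesssim h_2\lesssim1$. By (5) and the choice of bandwidths,

$$\frac\ell2\le\langle\phi,\hat\gamma\rangle\le\frac{3\ell}2,\qquad\int|\phi|\lesssim1,\qquad\|\phi\|\lesssim\ell^{1-1/\omega},\qquad|\langle\phi,f\rangle|\lesssim h_2^\alpha\|f\|_\alpha.\tag{12}$$

*The numerator.* Condition on $\hat\theta$, which has bounded norm. Put

$$k=\langle\mathcal I_1\gamma,D\hat\theta\rangle,\qquad \zeta_i=\langle\mathcal I_1(\eta_i+\epsilon_i),D\hat\theta\rangle.$$

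Expanding (3) gives

$$\hat L_{31}D\hat\theta=k\,\mathcal I_3\gamma+\mathcal I_3\Psi+\nu^{-1}\sum_i(kw_i+\zeta_i)\mathcal I_3\epsilon_i,\tag{13}$$

where

$$\Psi=\nu^{-1}\sum_i\{w_i\zeta_i\gamma+kw_i\eta_i+\zeta_i\eta_i-E(\zeta_i\eta_i)\}.$$

We claim that $\|\Psi\|_\alpha=O_p(\delta)$. For the first two sums this follows from Gaussianity and $\sum_iw_i^2=\nu$. For the remainder, let $\sigma^2=\operatorname{var}(\zeta_i)\lesssim1$, which we may take to be positive. Write $\eta_i=(\zeta_i/\sigma)f_0+\eta_i'$, where $f_0=E(\zeta_i\eta_i)/\sigma$. Then $\|f_0\|_\alpha\le M$, and $\eta_i'$ is Gaussian and independent of $\zeta_i$, with $E\|\eta_i'\|_\alpha^2\le4M^2$. The remainder equals

$$\sigma f_0\,\nu^{-1}\sum_i(\zeta_i^2/\sigma^2-1)+\nu^{-1}\sum_i\zeta_i\eta_i'.$$

Given the $\zeta_i$, the last term is distributed as $\nu^{-1}(\sum_i\zeta_i^2)^{1/2}\eta_1'$. Both terms are thus $O_p(\delta)$ in $C^\alpha$, proving the claim. By (2) and (12),

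$$|\langle\phi,\mathcal I_3\Psi\rangle|\lesssim\delta(h_2^\alpha+\rho).$$

Neither $\phi$ nor the $\zeta_i$ involve the residual errors on the third sublattice. Given everything except these errors, the inner product of $\phi$ with the last term of (13) is therefore centred normal. By (2), it is $O_p(\delta n_v^{-1/2}\|\phi\|)$.

Orthogonality gives $\langle\gamma,D\theta\rangle=a\|D\gamma\|^2$. Together with Lemma 1 and (10)–(12), this yields

$$k=a\|D\hat\gamma\|^2+O(\hat gg_n),\qquad\langle\phi,\mathcal I_3\gamma\rangle=\langle\phi,\hat\gamma\rangle+O(g_n^\omega).$$

*Conclusion.* Truncation does not increase the error, so substitution in (6) gives

$$\ell|\hat a-a|\lesssim g_n^\omega+\frac{\ell g_n}{\hat g}+\frac{\delta\rho}{\hat g^2}+\frac{\delta n_v^{-1/2}\ell^{1-1/\omega}}{\hat g^2}+\frac{\delta h_2^\alpha}{\hat g^2}.$$

We use (10), $\hat g\gtrsim g_n$ and $g_n^\omega\lesssim\ell\lesssim\hat g^\omega$. The second term is $O(g_n\hat g^{\omega-1})=O(g_n^\omega)$. The third is $O(\delta)$. The fourth is $O(g_n^3g_n^{\omega-1}g_n^{-2})=O(g_n^\omega)$.

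As $\hat g^2\asymp\ell^2h_2^d$, the last term is of order $\delta h_2^{\alpha-d}/\ell^2$. If $d\le\alpha$, then $h_2\lesssim1$ and $\ell\gtrsim\delta^{1/3}$ bound it by $O(\delta^{1/3})$. If $d>\alpha$, then $h_2\gtrsim\ell^{1/\alpha}$ bounds it by

$$O(\delta\ell^{1-2/\omega})=O(g_n^2g_n^{\omega-2})=O(g_n^\omega).$$

Every term is $O(r)$. ∎

### S4. Upper bounds in Theorem 3

For $H_{\rm one}$ the claim follows from Theorem 1. For $H_{\rm all}$, consider the compact convex sets $\{\hat L^{1/2}f:\|f\|\le2M\}$ and $\{\Gamma\xi:|\xi|\le2M\}$. Their support functions at a unit vector $f$ are $2M\langle f,\hat Lf\rangle^{1/2}$ and $2M|\Gamma^*f|$. By Lemma 1, their Hausdorff distance is $O(\delta^{1/2}+\rho)$. Under $H_{\rm all}$, $\theta$ lies in the second set, so $T\lesssim\delta^{1/2}+\rho$.

In general, Assumption 4 gives $\|\Gamma\xi\|\le M\|D\Gamma\xi\|\le M\|\beta+\Gamma\xi\|$. Hence $\|\beta\|\le(1+M)\|\beta+\Gamma\xi\|$ for every $\xi$, and

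$$T\ge\|\beta\|/(1+M)-O(\delta^{1/2}+\rho).\qquad∎$$

### S5. Lower bounds

We use Le Cam's method with two mixtures (Tsybakov, 2009, Ch. 2). Functions vanishing on the grid are a standard device, used for instance by Cai & Yuan (2011).

*Admissibility.* Every function in §4 is a scalar multiple of $e_2$ on the support of $v$, and of $e_1$ elsewhere. On such functions $\langle f,Df'\rangle=(1-1/J)\langle f,f'\rangle$. Assumption 4 therefore reduces to ordinary orthogonality. In (7), this holds because

$$(\Gamma_0+v\chi^\top)^*(v-\Gamma_0\xi)=\chi-\Gamma_0^*\Gamma_0\xi=0.$$

It holds in Example 2 by the choice of $a_1$, and in the remaining configurations by disjointness of supports.

We have $\|f_N\|_\alpha\lesssim1$ and $\|f_N\|\le\rho$. By the Riemann–Lebesgue lemma, $\langle f_N,v\rangle\ge\rho/4$ for large $N$. As $g^2\ge\rho$ in Example 2, it follows that $\rho/(8g^2)\le a_1\le1$.

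All smoothness norms and vectors $a$ are thus bounded in terms of $(d,\alpha)$. When $g^2=2\mu$, both loadings of the pair satisfy $\|D\gamma\|^2\ge g^2/2\ge\lambda$. Finally, the two members of each pair have the same $\theta=\beta+\Gamma a$. In (7) this follows from $\chi^\top\xi=\|\Gamma_0\xi\|^2$.

*Indistinguishability.* Give $W$ independent standard normal entries. The least squares coefficients have the same law under both members of a pair, and are independent of the $R_i$. Identify functions with their vectors of grid values. Under member $j\in\{0,1\}$, with loadings $\Gamma^{(j)}$, the $R_i$ are independent $N(0,\Sigma_j)$, where

$$\Sigma_j=\Gamma^{(j)}\Gamma^{(j)\top}+uu^\top+vv^\top+I.$$

Let $Q=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ and $|f|_0^2=f^\top\Sigma_0^{-1}f$. Then $|f|_0\le1$ whenever $ff^\top\preceq\Sigma_0$, in particular for $f=u$ and $f=v$. We show that the Frobenius norm satisfies $\|Q\|_{\rm F}\lesssim c_0\delta$ for every pair.

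In Example 1,

$$\Sigma_1-\Sigma_0=(\Gamma_0\chi)v^\top+v(\Gamma_0\chi)^\top+|\chi|^2vv^\top,$$

so $\|Q\|_{\rm F}\le2|\Gamma_0\chi|_0+|\chi|^2$. Table 2 gives $|\chi|^2\le c_0\delta$ in all cases, and $|\Gamma_0\chi|_0\le c_0\delta$ in cases (a) and (c).

In case (b), at most $n_vh^d$ grid points lie in the support of $b_g$, so $\sum_k|b_g(s_k)|^2\lesssim n_vg^2$. Since $\Sigma_0$ dominates both $I$ and $b_gb_g^\top$,

$$|\Gamma_0\chi|_0\lesssim c_0\min(g^2,n_v^{1/2}g^3)\le c_0\delta$$

for either value of $g$.

For the first pair of Example 3, $\|Q\|_{\rm F}\le2g^2=2c_0\delta$. For the remaining pairs $Q=0$, because $f_N$ vanishes on the grid.

Once $\|Q\|\le1/2$, the Kullback–Leibler divergence between the two mixtures is

$$\frac\nu2\{\operatorname{tr}Q-\log\det(I+Q)\}\le\frac\nu2\|Q\|_{\rm F}^2\lesssim c_0^2.$$

By Pinsker's inequality their total variation distance is $O(c_0)$. Since $q\le2$, $W$ satisfies Assumption 3 with probability tending to one, and conditioning on this event changes each mixture by $o(1)$. For small $c_0$ and large $n$, each pair therefore yields two mixtures of admissible laws within total variation distance $\vartheta$, with $\beta$ constant in each.

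*Separation.* In Examples 1 and 2, the first feature of $\beta$ vanishes under the first member. Also $\|\Gamma_0\xi\|^2\le2$ in (7). Under the second member, the norm of this feature is therefore at least a constant multiple of:

- $\delta/\mu$ in $L_2$, in Example 1(a);
- $\rho/\mu^{1/2}$ in $L_2$, in Example 2 with $\gamma=gu$;
- $n^{-\omega/4}$ or $(nn_v)^{-\omega/6}$ in the supremum norm, in Example 1(b);
- $\rho^{\omega/2}$ in the supremum norm, in Example 2 with $\gamma=b_g$;
- $n^{-\omega/6}$ in the supremum norm, in Example 1(c).

Only the last pair uses two factors. Any estimator errs by at least half the separation, with probability at least $(1-\vartheta)/2$, under one of the two mixtures and hence for some fixed admissible $Z$.

The first two items prove the lower bound in Theorem 1. With $\lambda=0$ they also give $n^{-1/6}$ in the supremum norm, which with the next two items proves Theorem 2(i). The last two items prove Theorem 2(ii).

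A band with uniform coverage $1-\vartheta$ contains both values of $\beta$ with probability at least $1-3\vartheta$ under the first mixture. This gives the lower bound on its width. The upper bounds supply matching bands centred at $\check\beta$ or $\Pi\hat\beta$.

Every test between the two mixtures has error sum at least $1-\vartheta$. The first two items, with $\lambda=0$, give the lower bound for $H_{\rm one}$. In Example 3 the first member satisfies $H_{\rm all}$, while the second has $\|\beta\|=(c_0\delta)^{1/2}$ or $\|\beta\|\ge\rho/4$. This completes the proof of Theorem 3. ∎
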